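# Reversing flocks of semilinear wave equations with arbitrarily small controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the periodic harmonic lattice with Rayleigh–Helmholtz force, and its continuum limit, under a control that acts everywhere and is bounded pointwise by $M$. A spatially constant control can reverse a moving flock only if $M$ exceeds the peak of the propulsion force. We show that for general controls this barrier disappears as the mesh size $h$ tends to zero. For every $M>0$, on every sufficiently fine lattice, any flock can be steered exactly to any other, provided that the elastic forces of both are strictly below $M$. For the wave equation itself, the same holds in dimensions $n\ge2$, but fails for $n=1$ and small $M$. The least amplitude that reverses a flat lattice flock is $O(|\log h|^{-1/2})$, and for $n\geq2$ it lies between two powers of $h$. Steering arbitrary initial data with small controls remains open.

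## 1. Introduction

### 1.1. Brief overview

The Rayleigh–Helmholtz force
$$f(v)=(\alpha-\beta v^2)v,\qquad \alpha,\beta>0,$$
has two stable velocities $\pm\bar v$, where $\bar v=\sqrt{\alpha/\beta}$. To turn a single particle around, one must overcome the barrier
$$F_*=\max_{v\ge0}f(v)=\frac{2}{3\sqrt3}\sqrt{\frac{\alpha^3}{\beta}}.$$

Carrillo, Kalise, Rossi and Trélat [2] steer self-propelled swarms to flocks with controls bounded by any $M>F_*$. They point out that a weak control may be unable to leave the basin of a stable pattern, the "black hole" phenomenon [2, Remark 5]. Under the same condition, Strikwerda, Tran and Tran [12] steer the active harmonic lattice from any state exactly to a prescribed flock. They also show that, for $M\le F_*$, a control common to all sites cannot reverse a flock [12, Remark 2]. Their mesh size is fixed. Known methods for moving between states of semilinear wave equations, such as [3, 8], treat nonlinearities in the displacement and do not impose a small bound on the control.

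We ask how much force is needed to reverse a flock when the control may vary in space and the mesh is refined. Moving flocks are linearly stable modulo translations, with a decay rate independent of the mesh, so one might expect a uniform positive threshold. We prove that the threshold tends to zero in every dimension. For the limiting equation it is positive exactly in dimension one.

Our constructions use several known ideas:

- the smoothing of a nonlinearity by a dither signal [13];
- multiphase geometric optics and rectification [7, 9];
- quasi-static deformation [3];
- the overlap of wave packets with disjoint sources, as in Fefferman's counterexample for the ball multiplier [4].

Nonlinear interactions are also used to manufacture new forces in [1] and artificial sources in [10]. The difficulty here is to obtain an effect of order one from a control that is uniformly small.

### 1.2. Settings and main goals

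For $1/h\in\{2,3,\dots\}$, let $\mathbb T^n_h=(h\mathbb Z/\mathbb Z)^n$ and
$$\Delta_hw(x)=h^{-2}\sum_{j=1}^n\big(w(x+he_j)+w(x-he_j)-2w(x)\big).$$
For $h=0$, let $\mathbb T_0^n=\mathbb T^n=(\mathbb R/\mathbb Z)^n$ and $\Delta_0=\Delta$. We consider
$$w_{tt}-\Delta_hw=f(w_t)+u\quad\text{on }(0,\infty)\times\mathbb T^n_h,\qquad \|u\|_{L^\infty}\le M.\tag{1.1}$$
When $h=0$, solutions are taken in $C_tH^1\cap C^1_tL^2$ with $w_t\in L^4_{\rm loc}$. They are unique by the energy estimate, since $f'\le\alpha$; see [11].

**Definition.** A *flock* is a function $\varphi=\bar\varphi(x)+ct$ with $c\in\{0,\pm\bar v\}$, where $\bar\varphi\in C^2$ if $h=0$. We say that $\varphi_0$ *can be steered to* $\varphi_1$ in time $T$ if some solution of (1.1) has the Cauchy data of $\varphi_0$ at $t=0$ and equals $\varphi_1$ for all $t\ge T$. The *reversal threshold* $M_n(h)$ is the infimum of those $M$ for which $-\bar vt$ can be steered to $\bar vt$.

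Maintaining a flock requires $\|\Delta_h\bar\varphi\|_\infty\le M$. As in [12], we assume the strict inequality. Spatially constant controls give $M_n(h)\le F_*$. We address three questions.

1. Does $M_n(h)$ stay bounded away from zero as $h\to0$?
2. What happens at $h=0$?
3. How does $M_n(h)$ scale with $h$?

### 1.3. Main results

**Assumption 1.** The flocks $\varphi_0,\varphi_1$ satisfy, for some $\mu,B>0$,
$$\|\Delta_h\bar\varphi_i\|_\infty\le M-\mu,\qquad\|\bar\varphi_i\|_\infty\le B\qquad(i=0,1).$$

No relation between $M$ and $F_*$ is assumed. Throughout, $C$ denotes positive constants depending only on $\alpha$ and $\beta$.

**Theorem 1.1.** *There is $C$ such that the following holds for all $n\ge1$, $M>0$ and*
$$0<h\le\exp\big(-C(1+M^{-2})\big).$$
*Under Assumption 1, $\varphi_0$ can be steered to $\varphi_1$ in a time depending only on $\alpha,\beta,M,\mu,B$. In particular, $M_n(h)\le C|\log h|^{-1/2}$.*

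**Theorem 1.2.** *Let $h=0$.*

*(i) If $n\ge2$, then for every $M>0$, under Assumption 1, $\varphi_0$ can be steered to $\varphi_1$. In particular, $M_n(0)=0$.*

*(ii) If $n=1$, there is $M_0>0$ such that, for $M\le M_0$, every solution starting from the flock $-\bar vt$ satisfies $w_t\le-\bar v/2$ almost everywhere. In particular, $M_1(0)>0$.*

**Theorem 1.3.** *For $n\ge2$ and $h>0$,*
$$C^{-1}h^{n/2}\le M_n(h)\le Ch^{1/150}.$$
*The lower bound also holds for $n=1$.*

We have not optimized the exponents. Theorems 1.1 and 1.2 give
$$\lim_{h\to0}M_1(h)=0<M_1(0).$$
High-frequency lattice waves are known to destroy uniform controllability [14]. Here they give the chain a controllability property, with time uniform in $h$, that the string does not have.

**Organization of the paper.** Section 2 proves Theorems 1.1 and 1.2(i). Section 3 proves the upper bound in Theorem 1.3 by a different construction. Section 4 contains the lower bounds.

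## 2. Proofs of Theorems 1.1 and 1.2(i)

Dividing $w$ and $u$ by $\bar v$, we assume from now on that $\bar v=1$ and $f(v)=\alpha(v-v^3)$. Write
$$\Box_h=\partial_t^2-\Delta_h,\qquad\mathcal P_hw=\Box_hw-f(w_t).$$
We construct trajectories on $\mathbb T^n$ with $\mathcal P_hw$ uniformly small, restrict them to $\mathbb T^n_h$, and take $u=\mathcal P_hw$. Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$.

For a profile $g(t,\xi)$, $\xi\in\mathbb T$, with mean $\bar g(t)$, set
$$\Psi(t,\xi)=\int_0^\xi(g-\bar g)\,d\xi',\qquad W[g]=\int_0^t\bar g\,dt'-\Psi(t,x_1-t).$$
Then, with the right-hand sides evaluated at $\xi=x_1-t$,
$$W[g]_t=g-\Psi_t,\qquad\Box_0W[g]=2g_t-\bar g'-\Psi_{tt}.\tag{2.1}$$

The plan is as follows. By (2.1), a time-independent profile with values in $\{0,1\}$ needs no control. We want to move the wall between these two values slowly around the circle. Inside a smooth wall, however, $f(g)$ reaches $F_*$.

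We therefore superpose $N$ fast waves of amplitude about $N^{-1/2}$. The $j$th wave drifts relative to the wall at a speed $d_j$, and is created and absorbed at distance about $d_j$ from it. If the $d_j$ are lacunary, the forces that produce these waves have disjoint supports, while the waves all overlap at the wall. Their total variance $\sigma^2$ changes the averaged force at mean velocity $m$ into $\alpha m(1-m^2-3\sigma^2)$. This vanishes along a curve joining $m=1$ to $m=0$.

We treat two cases together:

- **(L)** the lattice, with $n=1$ and $h>0$;
- **(E)** the equation, with $n=2$ and $h=0$.

**Proposition 2.1.** *There is $C$ with the following property. Let $N\ge2$ be even, and in case (L) let $h\le e^{-CN}$. Then there are $T\le e^{CN}$, $b\in[0,T]$ and a smooth $w$ such that*
$$w=t\ \text{ for }t\le0,\qquad w=b\ \text{ for }t\ge T,\qquad\|\mathcal P_hw\|_\infty\le CN^{-1/2}.$$

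In its proof, $\delta=N^{-1/2}$, and $K$ denotes quantities of the form $e^{CN}$ that may change from line to line.

### 2.1. The carrier waves

We choose phases $\phi_j=k_j\cdot x-\omega_jt$, $1\le j\le N$, depending on a large integer $\Lambda$.

In case (L), let $\Lambda=1/h$ and assume $\pi h\le100^{-N}$. Choose $k_j\in2\pi\mathbb Z$ with $\vartheta_j:=hk_j/2\in[100^{-j},2\cdot100^{-j}]$. Set
$$\omega_j=2h^{-1}\sin\vartheta_j,\qquad d_j=1-\cos\vartheta_j.$$
Let $\mathcal N$ be the set of $\nu\in\mathbb Z^N$ with $|\nu|_1\in\{2,3\}$.

In case (E), let $q_j=100^j$ and set
$$\omega_j=2\pi\Lambda(q_j^2+1),\qquad k_j=2\pi\Lambda(q_j^2-1,\,2q_j),\qquad d_j=\frac2{q_j^2+1}.$$
Let $\mathcal N$ be the set of $\nu\in\mathbb Z^N$ with $|\nu|_1\le6$ and exactly two or three nonzero entries.

In both cases $\Box_he^{i\phi_j}=0$, the group velocity in the direction $x_1$ is $1-d_j$, and
$$d_1<\tfrac18,\qquad d_{j+1}\le\tfrac14d_j,\qquad d_N\ge K^{-1},\qquad K^{-1}\Lambda\le\omega_j\le K\Lambda.\tag{2.2}$$
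Define $D_\nu$ by $\Box_he^{i\nu\cdot\phi}=D_\nu e^{i\nu\cdot\phi}$.

**Lemma 2.2.** *For $\nu\in\mathcal N$, we have $|D_\nu|\ge\Lambda^2/K$.*

*Proof.* In case (L), write $\nu$ as a sum of $|\nu|_1$ signed unit vectors. Let $\tau_1,\tau_2,\tau_3$ be the corresponding numbers $\pm\vartheta_j$, with one of them zero if $|\nu|_1=2$. Then $|\tau_i+\tau_l|\ge100^{-N}$ for $i\ne l$, and
$$D_\nu=-4\Lambda^2\Big(\sum\sin\tau_i-\sin\sum\tau_i\Big)\Big(\sum\sin\tau_i+\sin\sum\tau_i\Big).$$
The first bracket equals $4\prod_{i<l}\sin\frac{\tau_i+\tau_l}2$, so its modulus is at least $1/K$. For the second, we may assume that $\tau_1$ is positive and has the largest modulus. Then $\tau_2,\tau_3\ge-\tau_1/50$, and the bracket is at least $\tau_1$.

In case (E), Lagrange's identity gives $D_\nu=-16\pi^2\Lambda^2Q$, where
$$Q=\sum_{i<j}\nu_i\nu_j(q_i-q_j)^2\in\mathbb Z.$$
It suffices to show that $Q\ne0$. This is clear for two nonzero entries. Suppose there are three, with indices $i<j<l$. Expanding the squares gives
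$$|Q-\nu_l(\nu_i+\nu_j)q_l^2|\le36q_jq_l<q_l^2,$$
which settles the case $\nu_i+\nu_j\ne0$. If $\nu_j=-\nu_i$, then
$$Q=\nu_i(q_j-q_i)\big[\nu_l(2q_l-q_i-q_j)-\nu_i(q_j-q_i)\big]\ne0.\qquad\square$$

Let $A=A(t,x_1)$ satisfy $\|A\|_{C^2}\le K$. For a phase $\phi=k\cdot x-\omega t$, Taylor's formula gives
$$\Box_h(Ae^{i\phi})=A\,\Box_he^{i\phi}-2i(\omega A_t+\hat kA_{x_1})e^{i\phi}+O(K).$$
Here $\hat k=h^{-1}\sin(hk)$ in case (L), and $\hat k$ is the first component of $k$ in case (E). Hence, for $\nu\in\mathcal N$ and $E=Ae^{i\nu\cdot\phi}/D_\nu$,
$$E_t=O(K/\Lambda),\qquad\Box_hE=Ae^{i\nu\cdot\phi}+O(K/\Lambda).\tag{2.3}$$
Now let $r=1$ in case (L), or $r\in\{1,2\}$ in case (E). For $E=-A\sin(r\phi_j)/(r\omega_j)$, we obtain
$$\begin{aligned}E_t&=A\cos r\phi_j+O(K/\Lambda),\\ \Box_hE&=2\big(A_t+(1-d_j)A_{x_1}\big)\cos r\phi_j+O(K/\Lambda).\end{aligned}\tag{2.4}$$

### 2.2. The walls and the amplitudes

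The functions below depend on a slow time $s\in\mathbb R$ and on $\xi\in\mathbb T$. Fix smooth $\rho,p:\mathbb R\to[0,1]$ such that

- $\rho=0$ outside $(0,3)$ and $\rho=1$ on $[1,2]$;
- $p=0$ on $(-\infty,1]$ and $p=1$ on $[2,\infty)$.

The two walls are at $\xi=0$ and $\xi=p(s)$. Let $y_j=\xi$ for odd $j$ and $y_j=\xi-p(s)$ for even $j$, reduced modulo $1$ to $[-\frac12,\frac12)$. Set
$$\chi_j=\chi(y_j/d_j),\qquad\theta=6\delta^2\rho^2\sum_j\chi_j^2\in[0,6].$$

Define $\psi(\theta)=\big(1-\chi(N(1-\theta))\big)\sqrt{1-\theta}$ for $\theta\le1$, and $\psi(\theta)=0$ for $\theta\ge1$. This function is smooth, and $\psi(0)=1$. Put
$$m(s,\xi)=\begin{cases}0,&0\le\xi<p(s),\\ \psi(\theta(s,\xi)),&p(s)\le\xi<1.\end{cases}$$
The two regions meet only where $1\le s\le2$ and $\xi\in\{0,p(s)\}$. There $\theta\ge3$, so $\psi(\theta)$ vanishes nearby. Thus $m$ is smooth. Moreover, $m=1$ for $s\le0$, $m=0$ for $s\ge2$, and
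$$|m(1-m^2-\theta)|\le2\delta^2.\tag{2.5}$$

Let $\gamma=\alpha(1-3m^2-\theta)$, so that $|\gamma|\le8\alpha$. On $|y_j|\le2d_j$, solve
$$-2d_j\partial_\xi\tilde a_j=\gamma\tilde a_j,\qquad\tilde a_j|_{y_j=0}=\delta\rho,$$
and set $a_j=\chi_j\tilde a_j$. In case (L), set $b_j=0$. In case (E) the second harmonic is resonant, so we also solve
$$-2d_j\partial_\xi\tilde b_j=\gamma\tilde b_j-3\alpha ma_j^2,\qquad\tilde b_j|_{y_j=0}=0,$$
and set $b_j=\chi_j\tilde b_j$.

In the variable $y_j/d_j\in[-2,2]$, these are linear equations with bounded coefficients. Therefore
$$|\tilde a_j-\delta\rho|\le C\delta|y_j|/d_j,\qquad|\tilde b_j|\le C\delta^2.\tag{2.6}$$
Differentiating the equations shows that all derivatives of $a_j,b_j$ up to order four are bounded by $K$, as are those of $m$. The amplitudes $a_j,b_j$ vanish for $s\notin(0,3)$.

We now use lacunarity twice. First, at each point the sum of $|y_j|/d_j$ over the indices with $|y_j|\le2d_j$ is bounded by two geometric series. Hence (2.6) gives
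$$\sigma^2:=2\sum_j(a_j^2+b_j^2)=\frac\theta3+O(\delta^2).\tag{2.7}$$
Second, the cutoff errors are
$$\begin{aligned}-2d_j\partial_\xi a_j-\gamma a_j&=-2\chi'(y_j/d_j)\tilde a_j,\\ -2d_j\partial_\xi b_j-\gamma b_j+3\alpha ma_j^2&=-2\chi'(y_j/d_j)\tilde b_j+3\alpha m(1-\chi_j)a_j^2,\end{aligned}\tag{2.8}$$
where the second line applies only in case (E). They are $O(\delta)$ and supported in $d_j\le|y_j|\le2d_j$. By (2.2), each point lies in at most two of these sets. So the sum over $j$ of their absolute values is still $O(\delta)$.

### 2.3. Proof of Proposition 2.1

Let $Z_j=2a_j\cos\phi_j+2b_j\cos2\phi_j$ and $Z=\sum_jZ_j$. Regard the phases for the moment as independent variables, and write $\langle\cdot\rangle$ for the average over them. Then $\sum_j\langle Z_j^2\rangle=\sigma^2$. Split the Fourier expansion of the force as
$$f(m+Z)=G_0+\sum_jG_j+G_{\rm mix}.$$
Here $G_0$ is the average, $G_j$ contains the nonzero modes involving only $\phi_j$, and $G_{\rm mix}$ contains the rest. All modes of $G_{\rm mix}$ lie in $\mathcal N$. Expanding the cube gives
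$$G_0=\alpha\Big[m(1-m^2-3\sigma^2)-\sum_j\langle Z_j^3\rangle\Big],$$
$$G_j=\alpha\Big[\big(1-3m^2-3\sigma^2+3\langle Z_j^2\rangle\big)Z_j-3m\big(Z_j^2-\langle Z_j^2\rangle\big)-Z_j^3+\langle Z_j^3\rangle\Big].$$
By (2.5)–(2.7) and $N\delta^3=\delta$,
$$G_0=O(\delta),\qquad G_j=\gamma Z_j-6\alpha ma_j^2\cos2\phi_j+O(\delta^3).$$

In case (L), the modes $\pm2e_j$ belong to $\mathcal N$, and we add the terms $-6\alpha ma_j^2\cos2\phi_j$ to $G_{\rm mix}$. In both cases, (2.8) then yields
$$f(m+Z)=-4\sum_jd_j\big(\partial_\xi a_j\cos\phi_j+\partial_\xi b_j\cos2\phi_j\big)+\sum_{\nu\in\mathcal N}c_\nu e^{i\nu\cdot\phi}+O(\delta),\tag{2.9}$$
uniformly in the phases. The coefficients $c_\nu=c_{-\nu}$ are real polynomials in $m,a_j,b_j$. They vanish for $s\notin(0,3)$ and have $C^2$ norms at most $K$. There are at most $CN^3$ of them.

Let $0<\varepsilon\le1$, and evaluate all amplitudes at $(s,\xi)=(\varepsilon t,x_1-t)$. With $g(t,\xi)=m(\varepsilon t,\xi)$, define
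$$w=W[g]-\sum_j\frac{2a_j\sin\phi_j+b_j\sin2\phi_j}{\omega_j}+\sum_{\nu\in\mathcal N}\frac{c_\nu}{D_\nu}e^{i\nu\cdot\phi}.$$
Put $\varepsilon'=\varepsilon+1/\Lambda$. By (2.1) and $(\Delta_h-\Delta_0)W[g]=O(Kh^2)$, we have $\Box_hW[g]=O(K\varepsilon')$. By (2.3) and (2.4),
$$w_t=m+Z+O(K\varepsilon'),$$
and $\Box_hw$ equals the two sums in (2.9) up to $O(K\varepsilon')$. Since $|m+Z|\le K$, it follows that
$$\|\mathcal P_hw\|_\infty\le C\delta+K\varepsilon'.$$

Take $\varepsilon=e^{-C_1N}$ and $\Lambda\ge e^{C_1N}$, with $C_1$ so large that $K\varepsilon'\le\delta$. For $t\le0$ we have $w=t$. For $t\ge T:=3/\varepsilon$, the function $w$ is the constant $\int_0^T\bar g\,dt\in[0,T]$. $\square$

### 2.4. End of the proofs

We change profiles by the interpolation of [12]. Let $c\in\{0,\pm1\}$ and $\|\Delta_h\psi_i\|_\infty\le M-\mu$ for $i=0,1$. Put $\ell=\|\psi_1-\psi_0\|_\infty$. For $\tau\ge1+\ell$, the path
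$$w=ct+\psi_0+(3s^2-2s^3)(\psi_1-\psi_0),\qquad s=(t-t_0)/\tau\in[0,1],\tag{2.10}$$
satisfies $\|\mathcal P_hw\|_\infty\le M-\mu+C\ell/\tau$. It is therefore admissible once $\tau\ge C\ell/\mu$.

Choose an even $N\le C(1+M^{-2})$ for which the bound in Proposition 2.1 is at most $M$. Extend that trajectory so that it is constant in the remaining space variables. Equation (1.1) is invariant under time shifts, addition of constants, and $(w,u)\mapsto(-w,-u)$. We can thus concatenate four stages.

1. Flatten $\bar\varphi_0$ by (2.10).
2. If the flock is moving, stop it by Proposition 2.1.
3. If the target velocity is $\pm1$, apply $u=\pm M$ until it is reached. This takes time at most $1/M$, because $f\ge0$ on $[0,1]$.
4. Pass to $\varphi_1$ by (2.10), and then keep $u=-\Delta_h\bar\varphi_1$.

The durations of the first three stages, and the constant profile they produce, are bounded in terms of $\alpha,\beta,M,\mu,B$. Hence so is the duration of the last stage. This proves the steering assertions of Theorems 1.1 and 1.2(i). The bound on $M_n(h)$ follows for small $h$, and for the other $h$ it follows from $M_n(h)\le F_*$. $\square$

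**Remark 1.** Every spatially homogeneous state can be brought to a flat flock in finite time by pushing with force $M$ toward the nearest stable velocity. On the lattices of Theorem 1.1, the homogeneous states that are trapped under a common control [12, Remark 2] can therefore be steered to any flock with $\|\Delta_h\bar\varphi\|_\infty<M$.

## 3. Proof of the upper bound in Theorem 1.3

The overlap used above gains only a power of $|\log h|$. To gain a power of $h$, we let small dispersed waves of frequency $k$ focus on a strip of width $1/k$. Their cubic interaction gives the velocity a kick of order one, which flips the travelling profile on that strip. After $k$ kicks the whole flock is reversed.

It suffices to take $n=2$. In this section $k$ is a large integer and $\eta=1/50$.

### 3.1. The focusing wave

Write $e(z)=e^{2\pi iz}$ and $\langle s\rangle=1+|s|$. For $l\in\mathbb Z\setminus\{0\}$ and $b\in C_c^\infty(\mathbb R\setminus\{0\})$, the function
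$$U(s,X,Y)=\int b(a)\,e\Big(lY+a(X-s)-\frac{l^2}{4a}(X+s)\Big)\,da\tag{3.1}$$
solves $U_{ss}=U_{XX}+U_{YY}$ on $\mathbb R\times\mathbb R\times\mathbb T$. By stationary phase, $U=O(\langle s\rangle^{-1/2})$. It decays rapidly in $(s,X)$ outside any conic neighborhood of the lines
$$X-s=-\frac{l^2}{4a^2}(X+s),\qquad a\in\operatorname{supp}b.$$
In particular, it decays rapidly in the region $|X|\ge|s|$.

Let $\mathcal Z$ be the real span of the real parts of the functions (3.1). It is closed under differentiation, and each of its elements has an $s$-primitive in $\mathcal Z$.

**Lemma 3.1.** *There is $\zeta\in\mathcal Z$ such that $F(s,X)=-\alpha\int_{\mathbb T}\zeta^3\,dY$ is a Schwartz function and*
$$\int_{\mathbb R}F(s,X-s)\,ds\equiv0,\qquad\|R-3\chi\|_\infty<\frac1{10},\quad\text{where }R(X):=\frac12\int_{\mathbb R}F(s,X+s)\,ds.$$

*Proof.* Take $U_1,U_2,U_3$ of the form (3.1) with $l=1,1,-2$. Let their weights be narrow nonnegative bumps, positive at $a=1,-\frac12,4$ respectively. For $\zeta^0=2\operatorname{Re}(U_1+U_2+U_3)$,
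$$\int_{\mathbb T}(\zeta^0)^3\,dY=6\operatorname{Re}\big[(U_1+U_2)^2U_3\big].$$
The values of $l^2/(4a^2)$ at the three centers are $\frac14,1,\frac1{16}$. They are distinct, so $(U_1+U_2)^2U_3$ is a Schwartz function.

In the coordinates $(X-s,X+s)$, its Fourier transform is a convolution of nonnegative measures on the curves $(a,-l^2/(4a))$. It is supported near
$$(6,-\tfrac34),\qquad(\tfrac92,0),\qquad(3,\tfrac34).$$
It is positive at $(\frac92,0)$, because the curves have pairwise distinct tangents at the three centers.

Integration along the lines $X+s=\text{const}$ restricts the transform to first frequency zero, and so gives zero. Integration along the lines $X-s=\text{const}$ restricts it to second frequency zero. Thus $\zeta^0$ produces a real Schwartz function $R^0$ with $\widehat{R^0}(\pm\frac92)\ne0$.

For $\lambda>0$, $X_0\in\mathbb R$ and $q\in\mathbb N$, the substitution
$$(X-s,\ X+s,\ Y)\mapsto\big(\lambda(X-s-X_0),\ q^2(X+s)/\lambda,\ qY\big)$$
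preserves $\mathcal Z$ and the vanishing of the first integral. It replaces $R^0$ by a positive multiple of $R^0(\lambda(\cdot-X_0))$. Multiplying the wave by a real number multiplies $R$ by its cube.

Now add finitely many such waves, with distinct $q\in\{10,10^2,\dots\}$. Three of the frequencies $\pm q,\pm2q$ can sum to zero only if they have the same $q$. So the functions $F$ add, and we obtain as $R$ every finite linear combination of dilates and translates of $R^0$.

These combinations are dense in $C_0(\mathbb R)$. Indeed, a finite measure annihilating them has a Fourier transform that vanishes off the origin, and is therefore zero. $\square$

A subscript $k$ will denote periodization with period $k$ in $X$, so that $R_k=\sum_jR(\cdot+jk)$. For large $k$, the function $R_k$ is within $1/10$ of the periodization of $3\chi$.

### 3.2. A reversal by kicks

Let $J=[\frac12,10]$, and let $\Phi$ be the time-$L$ map of $2\dot g=f(g)$. Fix $L\ge1$ so large that $\Phi(J)\subset[0.9,1.1]$ and $|\Phi'|\le\frac12$ on $J$. The map $\Phi$ is odd and increasing.

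Enumerate $\mathbb Z/k\mathbb Z$ as $\Xi_1,\dots,\Xi_k=0,1,-1,2,-2,\dots$. Neighboring points then have indices differing by at most two. Define $g(t,\Xi)$ for $\Xi\in\mathbb R/k\mathbb Z$ as follows. It equals $-1$ for $t<L$. At time $t_i=iL$, $1\le i\le k$, it jumps by $R_k(\Xi-\Xi_i)$. At all other times it solves $2g_t=f(g)$. Its values $g_i$ just after the kicks satisfy
$$g_{i+1}=\Phi(g_i)+R_k(\cdot-\Xi_{i+1}),\qquad-1.2\le g_i\le4.2.$$

Fix $\Xi$. Let $i_0$ be the first index with $\operatorname{dist}(\Xi,\Xi_i)<2$, and $i_1$ the first with $\operatorname{dist}(\Xi,\Xi_i)\le1$. Then $i_0\le i_1\le i_0+2$. By induction, $g_i(\Xi)\in-J$ for $i<i_0$, and $g_i(\Xi)\in J$ for $i\ge i_1$. Hence each $\Xi$ has at most two exceptional indices, at which $g_i(\Xi)\notin J\cup(-J)$. Each index is exceptional on a set of measure at most $8$.

By induction on $r$,
$$|\partial_\Xi^rg_{i+1}|\le|\Phi'(g_i)|\,|\partial_\Xi^rg_i|+C_r.$$
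The factor $|\Phi'(g_i)|$ is bounded, and exceeds $\frac12$ at most twice. So each $\Xi$-derivative of $g$ is bounded uniformly in $t$ and $k$.

Similarly, $I_i=\int\big||g_i|-1\big|\,d\Xi$ satisfies $I_{i+1}\le\frac12I_i+C$. Between kicks, $\big||g|-1\big|$ is nonincreasing and dominates $|g_t|+|g_{tt}|$ up to a constant. Therefore
$$\int(|g_t|+|g_{tt}|)\,d\Xi\le C.\tag{3.2}$$

After the last kick, $g$ takes values in $J$ and converges exponentially to $1$. For $t\ge2kL$, replace $g$ by $1+\chi(t-2kL)(g-1)$. This preserves the bounds above and changes $2g_t-f(g)$ by an amount exponentially small in $k$.

Let $W=W[g(t,k\xi)]$. Then $W=-t$ initially, and $W-t$ is eventually constant. By (2.1) and (3.2), between kicks,
$$\mathcal P_0W=O(1/k),\qquad V:=W_t=g+O(1/k).\tag{3.3}$$
At $t_i$, the jumps are
$$[W]=O(1/k),\qquad[W_t]=R_k(\cdot-\Xi_i)+O(1/k),\qquad[W_{x_1}]=-R_k(\cdot-\Xi_i)+O(1/k).\tag{3.4}$$
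The remainders in $V$ and in (3.4) stay $O(1/k)$ under differentiation in $\Xi=k\xi$.

### 3.3. Producing one kick with a small force

We modify $W$ on each of the disjoint intervals $|t-t_i|\le\frac14$. After a translation, the kick occurs at $t=0$ and is centered at $x_1=0$. Put $(s,X,Y)=k(t,x_1,x_2)$. All norms below are taken in $(X,Y)\in(\mathbb R/k\mathbb Z)\times\mathbb T$, where the Sobolev constants are independent of $k$. We consider $|s|\le k/4$, and set
$$S=k^{2/3+2\eta},\qquad S'=k^{2/3+8\eta}.$$
For large $k$ we have $2S<S'<k/8$.

Let $Z=k^{1/3}\zeta_k$. Then $Z=\partial_tZ^\flat$ for a free wave $Z^\flat=O(k^{-2/3})$, and
$$\|Z(s)\|_{W^{6,p}}\le Ck^{1/3}\langle s\rangle^{1/p-1/2}\qquad(1\le p\le\infty).$$
In particular, $Z=O(k^{-\eta})$ for $|s|\ge S$.

Let $H$ be the free wave whose Cauchy data at $t=0$ are the jumps of $(W,W_t)$. By (3.4) and d'Alembert's formula,
$$H_t=R_k(X-s)+O(1/k),\qquad\|H_t\|_{H^6}\le C.\tag{3.5}$$

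**The first correction.** Define
$$G=\mathbf 1_{|s|<S}\big(f(V+Z)-f(V)\big)=\mathbf 1_{|s|<S}\big(f'(V)Z-3\alpha VZ^2-\alpha Z^3\big).$$
Let $P^0$ solve $\Box_0P^0=G$ and vanish for $s<-S$. Set $P^1=P^0-\mathbf 1_{t>0}H$. Its velocity $q_1=P^1_t$ is
$$q_1(s)=\frac1k\int_{-\infty}^s\cos\big((s-s')|\nabla|\big)G(s')\,ds'-\mathbf 1_{s>0}H_t.$$
Since $\|G\|_{W^{6,p}}\le C\sum_{j=1}^3k^{j/3}\langle s\rangle^{1/p-j/2}$, we have
$$\frac1k\int\|G\|_{H^6}\,ds\le Ck^{2\eta},\qquad\frac1k\int\|G\|_{W^{6,1}}\,ds\le Ck^{1/3+3\eta}.\tag{3.6}$$
Thus $\|q_1\|_{H^6}\le Ck^{2\eta}$. We claim that
$$\|q_1(s)\|_\infty\le Ck^{-\eta}\qquad\text{for }S'\le s\le k/4.\tag{3.7}$$

The source $G$ contains a fixed finite set of Fourier modes in $Y$. For the modes $l\ne0$, we use the Klein–Gordon estimate [6, §7.2]
$$\big\|\cos\big(s\sqrt{4\pi^2l^2-\partial_X^2}\,\big)\phi\big\|_\infty\le C_l\langle s\rangle^{-1/2}\|\phi\|_{W^{6,1}}.$$
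By finite speed of propagation, it holds on $\mathbb R/k\mathbb Z$ for $|s|\le k$, uniformly in $k$. By (3.6), these modes contribute at most $C(S')^{-1/2}k^{1/3+3\eta}=Ck^{-\eta}$.

On the mode $l=0$, the operator $\cos(s|\nabla|)$ is the average of two translations. The term $f'(V)Z$ has mean zero in $Y$, since $V$ does not depend on $Y$. The quadratic term contributes at most
$$\frac Ck\int_{-S}^S\|Z\|_\infty^2\,ds\le Ck^{-1/3}\log k.$$
For $|s|<S$, at each point all translates of $\zeta$ except the nearest are smaller than any power of $1/k$. So the $Y$-mean of $-\alpha Z^3$ is $kF_k+O(k^{-1})$. By Lemma 3.1, its contribution is
$$\frac12\int_{-S}^S\big[F_k(s',X-s+s')+F_k(s',X+s-s')\big]\,ds'+O(1/k)=R_k(X-s)+O(1/k).$$
This cancels $H_t$ up to $O(1/k)$, by (3.5), and (3.7) follows.

**The second correction.** Let $P^2$ vanish for $s<-S$ and solve
$$\Box_0P^2=\mathbf 1_{s<S'}\big(f(V+Z+q_1+q_2)-f(V+Z)\big),\qquad q_2=P^2_t.$$
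Duhamel's formula is an integral equation for $q_2$, locally solvable in the algebra $H^6$. As long as $\|q_2\|_{H^6}\le1$, the right-hand side has $H^6$ norm at most
$$Ck^{2\eta}\big(k^{2/3}\langle s\rangle^{-1}+k^{4\eta}\big).$$
Integrating over $(-S,S')$ and dividing by $k$ gives
$$\|q_2\|_{H^6}\le Ck^{-1/3+14\eta}\le Ck^{-\eta}.\tag{3.8}$$
By continuity, for large $k$ the solution exists and satisfies (3.8) for all $|s|\le k/4$.

**The trajectory.** On $|t|\le\frac14$, set
$$E=Z^\flat+P^1+P^2,\qquad w=W+\chi(8t)E.$$
Both $w$ and $w_t$ are continuous at $t=0$, by the choice of $H$. We estimate $\mathcal P_0w$ in three regions.

- For $|s|<S$, we have $\mathcal P_0w=\mathcal P_0W$.
- For $S<s<S'$, we have $\mathcal P_0w=\mathcal P_0W+f(V)-f(V+Z)=O(k^{-\eta})$.
- For $s<-S$ or $s>S'$, the function $E$ is a free wave, and $E_t=O(k^{-\eta})$ by (3.7) and (3.8). Integrating $q_1+q_2$ in time and using $[W]=O(1/k)$ gives
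$$|E|\le C\big(k^{-2/3}+k^{2\eta}S'/k+k^{-\eta}\big)\le Ck^{-\eta}.$$
Hence $\Box_0(\chi(8t)E)$ and $f(w_t)-f(V)$ are both $O(k^{-\eta})$.

After making this modification at every kick, we have a trajectory from $-t$ to $t+\text{const}$ with $\|\mathcal P_0w\|_\infty\le Ck^{-\eta}$. The bounds above and the embedding $H^6\subset C^4$ also give $\|\nabla_x^4w\|_\infty\le Ck^5$. Therefore
$$\|\mathcal P_hw\|_\infty\le C(k^{-\eta}+h^2k^5).$$
For small $h$, take $k=\lfloor h^{-1/3}\rfloor$, and remove the additive constant by (2.10). This gives $M_n(h)\le Ch^{1/150}$. The remaining $h$ are covered by $M_n(h)\le F_*$. $\square$

## 4. Proofs of Theorem 1.2(ii) and of the lower bound in Theorem 1.3

Both follow from the linear stability of the flock in a suitable norm. Related sup-norm estimates for one-dimensional damped waves appear in [5].

Let $w$ start from the flock $-t$. Then $y=w+t$ and $z=y_t$ vanish initially and satisfy
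$$y_{tt}-\Delta_hy+2\alpha y_t=\alpha(3z^2-z^3)+u.$$
By Duhamel's formula,
$$z(t)=\int_0^t\mathcal K(t-t')\big[\alpha(3z^2-z^3)+u\big](t')\,dt'.\tag{4.1}$$
On an eigenfunction of $-\Delta_h$ with eigenvalue $\omega^2$, the operator $\mathcal K(t)$ is multiplication by
$$\kappa_\omega(t)=e^{-\alpha t}\Big(\cos\lambda t-\alpha\frac{\sin\lambda t}\lambda\Big),\qquad\lambda=\sqrt{\omega^2-\alpha^2}.$$

For every $h$ and $n$, either $\omega=0$ or $\omega\ge4$. For all these frequencies,
$$\big|\kappa_\omega(t)-e^{-\alpha t}\cos\omega t\big|\le\frac{Ce^{-t/C}}{1+\omega}.\tag{4.2}$$
Indeed, $\kappa_0(t)=e^{-2\alpha t}$. For $4\le\omega\le2\alpha$, the damped oscillators are uniformly exponentially stable by compactness. For $\omega\ge2\alpha$, we use $|\lambda-\omega|\le\alpha^2/\omega$ and $\lambda\ge\omega/2$.

We choose a norm and a constant $\Gamma$ in each case:

- if $h>0$, let $\|z\|=(h^n\sum_xz(x)^2)^{1/2}$ and $\Gamma=h^{-n/2}$;
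- if $h=0$ and $n=1$, let $\|z\|=\|z\|_{L^\infty(\mathbb T)}$ and $\Gamma=1$.

In both cases $\|z\|\le\|z\|_\infty\le\Gamma\|z\|$, and
$$\int_0^\infty\|\mathcal K(t)\|\,dt\le A,$$
with $A$ depending only on $\alpha$. In the first case this follows from (4.2) and Parseval's identity. In the second, the multiplier $\cos\omega t$ is the average of two translations. The remainder in (4.2) is square summable over $\omega=2\pi|j|$, $j\in\mathbb Z$, so its convolution kernel has $L^1(\mathbb T)$ norm at most $Ce^{-t/C}$.

Fix $r_0\in(0,\frac12]$ with $A\alpha(6r_0+3r_0^2)\le\frac12$, and suppose that $M\le r_0/(2A\Gamma)$. On the ball $\sup_t\|z(t)\|\le r_0/\Gamma$ we have $|z|\le r_0$. Hence the right-hand side of (4.1) maps this ball into itself and has Lipschitz constant at most $\frac12$. Its fixed point gives a global solution, which is $w$ by uniqueness.

Thus $|w_t+1|\le\frac12$ for every admissible control. Taking $\Gamma=1$ proves Theorem 1.2(ii). Taking $\Gamma=h^{-n/2}$ completes the proof of Theorem 1.3. $\square$

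## 5. Conclusion

With a control at every site, the barrier $F_*$ does not limit transitions between flocks on fine periodic lattices. For each positive bound, such transitions are possible once the mesh is fine enough, provided that both profiles can be maintained with a strict margin. In the continuum this remains true for $n\ge2$. In dimension one, where only the two characteristic speeds $\pm1$ are available, a moving flock traps all sufficiently small controls.

The constructions are open-loop and use high frequencies and long times. We have not determined the optimal time or the exact order of $M_n(h)$. We also do not know whether arbitrarily small controls can steer every smooth initial state to a flock on fine lattices.
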